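# EXACT RADIUS THRESHOLDS FOR THE ALMOST SURE EQUIVALENCE OF SHARPNESS-AWARE MINIMIZATION AND SGD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The last iterate of Sharpness-Aware Minimization (SAM) is known to become stationary almost surely when the perturbation radii are square summable. We ask whether SAM then has any almost sure long-run property that stochastic gradient descent (SGD) lacks. Wherever noise or curvature acts in every direction it has none, and square summability of the locally averaged radii is the exact threshold. On manifolds of non-interpolating minima, with no condition on the noise covariance, we also find the exact threshold at which the two methods stop reaching the same sets of minima.

## 1 OVERVIEW

Training a model on mini-batches $\xi\sim\mu$ amounts to solving

$$\min_{x\in\mathbb R^d} f(x)=\mathbb E f(x;\xi). \tag{1}$$

Write $g(x,\xi)=\nabla f(x;\xi)$. With independent mini-batches $\xi_t$, step sizes $\eta_t$ and radii $\rho_t$, SAM (Foret et al., 2021) iterates

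$$x_{t+1}=x_t-\eta_tG_t(x_t,\xi_t),\qquad G_t(x,\xi)=g\Big(x+\rho_t\frac{g(x,\xi)}{\|g(x,\xi)\|},\,\xi\Big), \tag{2}$$

where $0/0=0$. SGD is the case $\rho_t\equiv0$.

Nam et al. (2023) showed that $\nabla f(x_t)\to0$ almost surely when $\sum\eta_t=\infty$, $\sum\eta_t^2<\infty$ and $\sum\rho_t^2<\infty$. They left open how fast this happens and whether the minima found are flat. Later work gives deterministic convergence under $\sum\eta_t\rho_t<\infty$ (Khanh et al., 2024) and rates in expectation (Oikonomou & Loizou, 2025). Each of these results establishes for SAM one property already known for SGD.[^1]

We compare all almost sure asymptotic properties at once. In Nam et al. (2023), the condition $\sum\rho_t^2<\infty$ serves to derive $\sum\eta_t\rho_t<\infty$. We show that each of the two series marks an exact boundary:

- The first decides whether the **trajectories** of SAM and SGD have the same asymptotic null events (Theorems 1 and 2).
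- The second decides whether their **limit points** on a manifold of minima have the same null sets (Theorem 3).

The results cover finite training sets, where the gradient noise has no density.

[^1]: Appendix A describes the closest earlier work and the origin of our tools.

## 2 EQUIVALENCE OF SAM AND SGD

We use the following assumptions.[^2]

**(A.1)** Each $f(\cdot;\xi)$ is $C^2$ with $L$-Lipschitz gradient, and $\mathbb E[|f(0;\xi)|+\|g(0,\xi)\|^2]<\infty$.

**(A.2)** The radii $\rho_t\ge0$ are bounded, $\eta_t>0$, $\sum\eta_t^2<\infty$, and $\kappa:=\limsup_t|1/\eta_{t+1}-1/\eta_t|<\infty$.

**(A.3)** $x_0$ is independent of the mini-batches and has a positive density, and $\eta_t\le1/(4L)$.

**(A.4)** $\mathbb E\|g(x,\xi)\|^2>(2L^2\eta_t\rho_t)^2$ for all $x$ and $t$.

For two sequences in $\mathbb R^d$, write $(x_t)\sim(y_t)$ if

$$\sum_t\|x_t-y_t\|^2<\infty\quad\text{and}\quad\|x_t-y_t\|=o(\sqrt{\eta_t}).$$

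An *asymptotic event* is a Borel set of sequences that is invariant under $\sim$.[^3] Let $P^{\rm SAM}$ and $P^{\rm SGD}$ be the laws of the two trajectories. A subscript $T,x$ means that the run starts from $x$ at time $T$.

Define the *averaged radii* by

$$\bar\rho_0=0,\qquad\bar\rho_{t+1}=(1-\gamma_t)\bar\rho_t+\gamma_t\rho_t,\qquad\gamma_t=\min\{1,(\kappa+1)\eta_t\}.$$

If $\sum\rho_t^2<\infty$ then $\sum\bar\rho_t^2<\infty$, and the converse holds for nonincreasing radii (Lemma 2).

Let $\Sigma(x)$ be the covariance of $g(x,\xi)$, and set

$$U=\{x:\ \nabla^2f(x)+\lambda\Sigma(x)\succ\tfrac\kappa2I\ \text{ for some }\lambda\ge0\}.$$

This open set contains every point with nonsingular noise covariance. It also allows noiseless directions along which $f$ curves upward sufficiently. Let $\Omega_U$ be the event that the sequence eventually stays in a compact subset of $U$.

Our main tool is a comparison inequality.

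**Lemma 1.** *Assume (A.1), (A.2) and $\sum\bar\rho_t^2<\infty$, and let $K\subset U$ be compact. Let $P,P'$ be the laws of SAM and SGD, in either order. There are $C,T_0$ such that for all $T\ge T_0$, $x\in K$, $y\in\mathbb R^d$ and asymptotic events $A$,*

$$P_{T,x}\big(A\cap\{x_t\in K\ \forall t\ge T\}\big)\le P'_{T,y}(A)+C\sqrt\delta,\qquad\delta=\frac{\|x-y\|^2}{\eta_{T-1}}+\sum_{t\ge T}(\eta_t^2+\bar\rho_t^2).$$

**Theorem 1.** *Assume (A.1)–(A.4) and $\sum\bar\rho_t^2<\infty$. For every asymptotic event $A\subset\Omega_U$,*

$$P^{\rm SGD}(A)=0\iff P^{\rm SAM}(A)=0.$$

*The implication from left to right does not need (A.4).*

**Corollary 1.** *Suppose in addition that the sample losses are nonnegative, $f$ has bounded sublevel sets, and all stationary points of $f$ lie in $U$. Then an asymptotic event is almost sure for SAM if and only if it is almost sure for SGD.*

For the converse, let $R(x)=\mathbb E\|g(x,\xi)\|$. This is the first-order sharpness, since $\mathbb E\max_{\|\epsilon\|\le\rho}f(x+\epsilon;\xi)=f(x)+\rho R(x)+O(\rho^2)$. Let $W$ be the set of $x$ such that $g(x,\xi)\neq0$ almost surely and $\nabla R(x)\ne0$.

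**Theorem 2.** *Assume (A.1), (A.2), $\rho_t\to0$ and $\sum\bar\rho_t^2=\infty$. There is an asymptotic event $A$ with*

$$P^{\rm SGD}(A)=0\qquad\text{and}\qquad P^{\rm SAM}\big(\{\lim x_t\in W\}\setminus A\big)=0.$$

Thus, for vanishing radii, the condition in Theorem 1 is necessary on every problem where either method converges to a point of $W\cap U$ with positive probability.

A manifold of minima lies outside $U$ when the noise has no tangential component, as with label noise in overparameterized regression. The next theorem covers this case.

**Theorem 3.** *Assume (A.1)–(A.4), with $\mu$ finitely supported and $C^\infty$ sample losses. Let each $\eta_t$ avoid the countable set of Lemma 3(b). Let $\Gamma$ be a smooth embedded manifold of stationary points, of positive dimension, on which $\nabla^2f$ is positive definite in the normal directions and no sample gradient vanishes.*

*(i) If $\sum\eta_t\rho_t<\infty$, then for every Borel set $S\subset\Gamma$,*

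$$P^{\rm SAM}(\lim x_t\in S)>0\iff\operatorname{vol}_\Gamma(S)>0\iff P^{\rm SGD}(\lim x_t\in S)>0.$$

*The second equivalence holds even if sample gradients vanish on $\Gamma$.*

*(ii) If $\rho_t\to0$ and $\sum\eta_t\rho_t=\infty$, then almost surely any limit of SAM in $\Gamma$ is a critical point of $R|_\Gamma$. If these critical points have zero volume, the two limit laws on $\Gamma$ are mutually singular.*

Take $\eta_t\propto(t+1)^{-a}$ with $1/2<a\le1$, and $\rho_t\propto(t+1)^{-\beta}$ with $\beta>0$. The trajectory condition is $\beta>1/2$ and the limit point condition is $\beta>1-a$. Between them, SAM reaches the same sets of minima as SGD, but along distinguishable paths.

Where a sample gradient vanishes, the exponent $1/2$ can be sharp even for limit points.

**Proposition 1.** *On $\mathbb R$, let the sample loss be uniform on $\{x^2/2,-x^2/2,x,-x\}$. Every point minimizes $f$, and $0$ is the unique minimizer of $R$. Let $x_0$ be Gaussian, $\eta_t=1/(t+4)$ and $\rho_t=\eta_t^\beta$. Then $x_t\to0$ has probability zero for SGD and for SAM with $\beta>1/2$. It has positive probability for SAM with $0<\beta<1/2$.*

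The proofs are in Appendices E–H.

[^2]: They are discussed in Appendix C.
[^3]: Appendix B gives examples, including statements about rates and flatness.

## 3 CONCLUSION

In the setting of Corollary 1, SAM with square-summable radii has the same almost sure rates as SGD, down to the scale $\sqrt{\eta_t}$. It also cannot exclude any set of sharp minima that SGD reaches with positive probability. Theorems 2 and 3 locate the schedules at which the methods separate.

Equal null sets do not mean equal probabilities, so SAM may still make flat minima more likely. We do not treat constant step sizes, or manifolds on which all sample gradients vanish.

## A  Relation to earlier work

With a constant radius, SAM can fail to reach stationarity (Si & Yun, 2023; Adly & Le, 2026) and can drift toward flatter minima (Bartlett et al., 2023; Wen et al., 2023). The drift $-\rho\nabla R$ appears in the diffusion model of Compagnoni et al. (2023). Theorem 3(ii) is the consequence one would expect from it, and is included to show that part (i) is sharp.

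The closest results to Theorem 1 are those of Brandière & Duflo (1996), as corrected and extended by Raimond & Tarrès (2023). They show that stochastic approximation avoids unstable equilibria despite square-summable remainders. Theorem 1 transfers every asymptotic null event in $\Omega_U$, in both directions, and Theorem 2 gives the converse.

The form of the dichotomy recalls Kakutani (1948). His theorem does not apply directly, because on a finite training set the one-step laws of SAM and SGD typically have disjoint supports. We instead use generalized coupling (Hairer et al., 2011; Butkovsky et al., 2020), in which one process is steered toward another at a cost in relative entropy. Here the steering consists of occasionally replacing a mini-batch.

The use of the gradient flow's limit map in Theorem 3 follows Katzenberger (1991) and Li et al. (2022). Excluding exceptional step sizes to preserve densities is an idea found in Bianchi et al. (2022).

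## B  Asymptotic events vs last iterate convergence

Last iterate convergence, $\{\nabla f(x_t)\to0\}$, is one asymptotic event. Another is $\{\lim x_t\in S\}$ for any Borel set $S$, such as the strict saddles or the minima whose sharpness exceeds a given level.

Rates are also covered. If $a_t\ge\sqrt{\eta_t}$, then

$$\limsup_t\|\nabla f(x_t)\|/a_t\qquad\text{and}\qquad\limsup_t\|x_t-\lim_sx_s\|/a_t$$

are invariant under $\sim$. Corollary 1 therefore transfers almost sure upper bounds, lower bounds and exact constants at these scales.

## C  Discussion about assumptions

Assumption (A.1) requires no bound on the gradients. Assumption (A.2) gives $1/\eta_t=O(t)$, so $\sum\eta_t=\infty$. It also gives $\eta_{t+1}/\eta_t\to1$. It holds for $\eta_t\propto(t+1)^{-a}$ with $1/2<a\le1$, and $\kappa=0$ when $a<1$. Assumptions (A.3) and (A.4) enter only through Lemma 3, which ensures that the early steps make no region unreachable.

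**The restriction to $U$ cannot be dropped.** Take the noiseless loss $-x^2/2$, with $\eta_t=1/(t+4)$ and $\rho_t=1/(t+3)$. Gradient descent converges to $0$ only from $x_0=0$. SAM follows $x_{t+1}=(1+\eta_t)x_t-\eta_t\rho_t\operatorname{sign}x_t$. Since $\rho_{t+1}=(1-\eta_t)\rho_t$, the bound $|x_t|\le\rho_t/2$ implies $|x_{t+1}|\le\rho_{t+1}/2$. So SAM converges to $0$ with positive probability. Such trapping was observed for constant radii by Compagnoni et al. (2023).

From now on, $C$ denotes a constant that may change between lines, and $\mathbb E_t$ denotes expectation given everything before the draw at time $t$. Put $c=\kappa+1$. Let $\Lambda$ be the linear map $(\rho_t)\mapsto(\bar\rho_t)$, applied also to vector sequences.

**Lemma 2.** *Assume (A.2).*

*(a) $\Lambda$ is bounded on $\ell^2$. If $z_{t+1}=(1-\gamma_t)z_t+\gamma_tr_t$ for all large $t$ and $r\in\ell^2$, then $z\in\ell^2$.*

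*(b) If $\rho$ is nonincreasing, then $\bar\rho_{t+1}\ge\gamma_0\rho_t$.*

*(c) If $\bar\rho\in\ell^2$, then $\bar\rho_t=o(\sqrt{\eta_t})$ and $\sum\eta_t\rho_t<\infty$.*

*Proof.* (a) For large $t$ we have $|1/\gamma_t-1/\gamma_{t-1}|\le1-1/(2c)$. Convexity of the squared norm then gives

$$\frac{\|z_{t+1}\|^2}{\gamma_t}\le\frac{\|z_t\|^2}{\gamma_{t-1}}-\frac{\|z_t\|^2}{2c}+\|r_t\|^2.$$

Sum over $t$. When $z=\Lambda r$, the finitely many earlier terms satisfy $\|z_t\|\le\sup_s\|r_s\|\le\|r\|_{\ell^2}$.

(b) This follows by induction from $\bar\rho_1=\gamma_0\rho_0$.

(c) Put $q_t=\bar\rho_t^2/\gamma_{t-1}$. From $\bar\rho_{t+1}\ge(1-\gamma_t)\bar\rho_t$ we get $q_{t+1}\ge q_t-3\bar\rho_t^2$ for large $t$. Also $\liminf q_t=0$, because $\sum\gamma_{t-1}q_t<\infty=\sum\gamma_t$. Hence $q_t\le3\sum_{s\ge t}\bar\rho_s^2\to0$. For the second claim, sum $\gamma_t\rho_t=\bar\rho_{t+1}-\bar\rho_t+\gamma_t\bar\rho_t$ and use Cauchy–Schwarz. $\square$

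**Lemma 3.** *Under (A.1) and (A.3), every SGD iterate has a law equivalent to Lebesgue measure. If (A.4) also holds, then:*

*(a) Every SAM iterate has full support.*

*(b) If $\mu$ is finitely supported and each $\eta_t$ avoids a countable set determined by the losses and $\rho_t$, every SAM iterate has a law equivalent to Lebesgue measure.*

*Proof.* The SGD update maps are bi-Lipschitz bijections, which gives the first claim. For SAM we use induction on $t$. Drop the index $t$ and write $\Psi_\xi(x)=x-\eta G(x,\xi)$.

(a) Fix $z$. By (A.4), with positive probability $n:=\|g(z,\xi)\|>2L^2\eta\rho$. For such $\xi$, put $r=\eta(n+L\rho)/(1-\eta L)$. Then $Lr<n$, so $g(\cdot,\xi)$ has no zero on the closed ball $\bar B(z,r)$.

The map $x\mapsto z+\eta G(x,\xi)$ is therefore continuous near this ball. It maps the ball into itself, since $\eta(n+Lr+L\rho)=r$. Brouwer's theorem gives a continuity point $x$ of $\Psi_\xi$ with $\Psi_\xi(x)=z$. So the preimage of any neighbourhood of $z$ has nonempty interior, and full support passes to the next iterate.

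(b) The map $\Psi_\xi$ is the identity on $\{g(\cdot,\xi)=0\}$ and is $C^1$ elsewhere, so it sends null sets to null sets. By (a), the images of the finitely many $\Psi_\xi$ cover $\mathbb R^d$. Thus any set of positive measure has a preimage of positive measure under some $\Psi_\xi$.

For fixed $\xi$, each $x$ with $g(x,\xi)\ne0$ satisfies $\det(I-\eta DG(x,\xi))=0$ for at most $d$ values of $\eta$. Hence this determinant vanishes on a set of positive measure for only countably many $\eta$. For all other $\eta$, the inverse function theorem shows that preimages of null sets are null. $\square$

## D  Results used from the literature

**Super-martingale convergence** (Robbins & Siegmund, 1971). Let $V_t,p_t\ge0$ be adapted, and let $\beta_t,q_t\ge0$ be summable constants. If $\mathbb E_tV_{t+1}\le(1+\beta_t)V_t-p_t+q_t$, then almost surely $V_t$ converges and $\sum p_t<\infty$.

**Last iterate lemma** (Orabona, 2020; Liu & Yuan, 2022). Let $\nabla f$ be Lipschitz and $x_{t+1}=x_t-\eta_t(\nabla f(x_t)+\alpha_t)$, with $\eta_t\to0$ and $\sum\eta_t=\infty$. If $\sum\eta_t\|\nabla f(x_t)\|^2$ and $\sum\eta_t\alpha_t$ converge, then $\nabla f(x_t)\to0$.

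**Limit map** (Falconer, 1983; see also Li et al., 2022). Let $f$ be smooth, and let $\Gamma$ be a smooth manifold of stationary points with positive definite normal Hessian. For $x$ in a neighbourhood of $\Gamma$, the gradient flow from $x$ converges to a point $\Phi(x)\in\Gamma$, and $\Phi$ is smooth. It satisfies $D\Phi\,\nabla f=0$, and on $\Gamma$ the derivative $D\Phi$ is the orthogonal projection onto the tangent space.

## E  Proofs of Lemma 1, Theorem 1 and Corollary 1

We prove Lemma 1 in four steps. We choose a way to reweight the mini-batches, couple the two runs, bound their distance, and bound the cost of the reweighting.

**Step 1: the reweighting.** For large integers $M$, let $\Xi_M=\{\xi:\|g(0,\xi)\|\le M\}$ and

$$h(x,\xi)=\mathbf 1_{\Xi_M}(\xi)\big(g(x,\xi)-\mathbb E[g(x,\cdot)\mid\Xi_M]\big),\qquad\Sigma_M(x)=\mathbb E[hh^\top]=\mathbb E[gh^\top].$$

Then $\mathbb Eh=0$, and $\Sigma_M$ is continuous and converges pointwise to $\Sigma$. It increases with $M$, because $v^\top\Sigma_Mv=\min_a\mathbb E[\mathbf 1_{\Xi_M}(\langle v,g\rangle-a)^2]$.

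The open sets $\{\nabla^2f+M\Sigma_M\succ\frac\kappa2I\}$ therefore increase to $U$. By compactness we can fix $M$ and $m>0$ with

$$\nabla^2f+M\Sigma_M\succeq(\kappa/2+3m)I\quad\text{on }K. \tag{3}$$

On $K\times\Xi_M$ we have $\|g\|\le B$ and $\|h\|\le2B$ for some $B$. Choose $0<\varepsilon\le1/(2MB)$ such that, for $x\in K$ and $\|e\|\le\varepsilon$,

$$\|\nabla f(x+e)-\nabla f(x)-\nabla^2f(x)e\|+2LMB\|e\|^2\le m\|e\|. \tag{4}$$

Choose $T_0$ so that $\gamma_t=c\eta_t$, $\eta_{t-1}\le1$ and $1/\eta_t-1/\eta_{t-1}\le\kappa+m$ for all $t\ge T_0$.

**Step 2: the coupling.** Run the first algorithm from $x_T=x$ on independent samples $\xi_t\sim\mu$. Run the second from $y_T=y$ on samples $\xi'_t$ constructed below. Since $\|G_t-g\|\le L\rho_t$,

$$y_{t+1}-x_{t+1}=y_t-x_t-\eta_t\big(g(y_t,\xi_t')-g(x_t,\xi_t)+r_t\big),\qquad\|r_t\|\le L\rho_t.$$

Set $z_T=0$ and $z_{t+1}=(1-\gamma_t)z_t-\eta_tr_t$. By induction, $\|z_t\|\le L\bar\rho_t/c$. The corrected gap $e_t=y_t-x_t-z_t$ satisfies

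$$e_{t+1}=e_t-\eta_tD_t,\qquad D_t=g(y_t,\xi'_t)-g(x_t,\xi_t)-cz_t.$$

Let $\tau$ be the first $t\ge T$ with $x_t\notin K$ or $\|e_t\|>\varepsilon$. Define

$$\phi_t(\xi)=M\langle h(x_t,\xi),e_t\rangle\,\mathbf 1_{t<\tau}.$$

This function has mean zero and vanishes outside $\Xi_M$. For $t<\tau$ it satisfies $|\phi_t|\le2MB\|e_t\|\le1$.

With probability $1-\phi_t^-(\xi_t)$, put $\xi'_t=\xi_t$. Otherwise draw $\xi_t'$ from the law proportional to $\phi_t^+\mu$. Given the past, $\xi'_t$ has law $(1+\phi_t)\mu$. A redraw has probability at most $MB\|e_t\|$, and in that case both samples lie in $\Xi_M$.

**Step 3: the distance.** For $t<\tau$, write

$$D_t=\big[g(x_t+e_t,\xi'_t)-g(x_t,\xi'_t)\big]+\big[g(x_t,\xi_t')-g(x_t,\xi_t)\big]+\omega_t,$$

where $\|\omega_t\|\le(L+c)\|z_t\|\le C\bar\rho_t$.

The first bracket has norm at most $L\|e_t\|$. Its conditional mean is within $2LMB\|e_t\|^2$ of $\nabla f(x_t+e_t)-\nabla f(x_t)$. The second bracket has conditional mean $M\Sigma_M(x_t)e_t$. It vanishes unless there is a redraw, so its conditional second moment is at most $4MB^3\|e_t\|$. By (3) and (4),

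$$\langle e_t,\mathbb E_tD_t\rangle\ge(\kappa/2+2m)\|e_t\|^2-C\bar\rho_t\|e_t\|,\qquad\mathbb E_t\|D_t\|^2\le C(\|e_t\|+\bar\rho_t^2).$$

Put $V_t=\|e_t\|^2/\eta_{t-1}$. For $t<\tau$,

$$\begin{aligned}\mathbb E_tV_{t+1}&=\|e_t\|^2/\eta_t-2\langle e_t,\mathbb E_tD_t\rangle+\eta_t\mathbb E_t\|D_t\|^2\\&\le V_t-3m\|e_t\|^2+C(\bar\rho_t+\eta_t)\|e_t\|+C\bar\rho_t^2\\&\le V_t-m\|e_t\|^2+C(\eta_t^2+\bar\rho_t^2).\end{aligned}\tag{5}$$

Summing gives, for every $t\ge T$,

$$\mathbb EV_{t\wedge\tau}+m\,\mathbb E\sum_{T\le s<t\wedge\tau}\|e_s\|^2\le C\delta. \tag{6}$$

On the event $F=\{\tau<\infty,\ \|e_\tau\|>\varepsilon\}$ we have $V_\tau>\varepsilon^2$. Hence $\mathbb P(F)\le C\delta$.

Apply super-martingale convergence to $V_{t\wedge\tau}$, using (5). Almost surely on $\{\tau=\infty\}$, the sequence $V_t$ converges and $\sum\eta_{t-1}V_t=\sum\|e_t\|^2<\infty$. This forces $V_t\to0$. Lemma 2(c) and the bound on $z_t$ then give $(x_t)\sim(y_t)$. Consequently,

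$$P_{T,x}\big(A\cap\{x_t\in K\ \forall t\ge T\}\big)\le\mathbb P((y_t)\in A)+C\delta. \tag{7}$$

**Step 4: the cost.** Let $Q$ be the law of $(\xi'_t)_{t\ge T}$. Given its own past, $\xi'_t$ has a law that is a mixture of the laws $(1+\phi_t)\mu$. The chain rule and convexity of relative entropy, together with $\log(1+\phi)\le\phi$ and (6), give

$$\mathrm{KL}(Q\,\|\,\mu^{\otimes\mathbb N})\le\sum_t\mathbb E\int\phi_t^2\,d\mu\le C\delta.$$

The sequence $(y_t)$ is a fixed measurable function of $(\xi'_t)$. Under $\mu^{\otimes\mathbb N}$, that function has law $P'_{T,y}$. Pinsker's inequality yields $\mathbb P((y_t)\in A)\le P'_{T,y}(A)+C\sqrt\delta$. With (7), this proves Lemma 1 for $\delta\le1$. For $\delta>1$ it is trivial. $\square$

**Proof of Theorem 1.** Let $P,P'$ be the two laws in either order, and suppose $P(A)>0$. Since $A\subset\Omega_U$, there are a compact $K\subset U$ and $p>0$ such that $P(A\cap\{x_t\in K\ \forall t\ge T\})>p$ for all large $T$.

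Membership in $A$ is unaffected by changing finitely many terms. So for each such $T$, the Markov property gives $x\in K$ at which the left side of Lemma 1 exceeds $p$.

Fix $T$ so large that $C\sqrt\delta<p/2$ when $y=x$. Then $P'_{T,y}(A)\ge p/2$ for all $y$ in a ball around $x$. By Lemma 3, under $P'$ the iterate at time $T$ lies in this ball with positive probability. Hence $P'(A)>0$. Assumption (A.4) is used only when $P'=P^{\rm SAM}$. $\square$

**Proof of Corollary 1.** It suffices to show that both laws give $\Omega_U$ probability one. We follow the convergence argument of Nam et al. (2023). Nonnegativity and smoothness give $\mathbb E\|g(x,\xi)\|^2\le2Lf(x)$. The descent inequality then yields

$$\mathbb E_tf(x_{t+1})\le(1+2L^2\eta_t^2)f(x_t)-\tfrac12\eta_t\|\nabla f(x_t)\|^2+C\eta_t\rho_t^2.$$

The last term is summable by Lemma 2(c). So almost surely $f(x_t)$ converges, $(x_t)$ is bounded, and $\sum\eta_t\|\nabla f(x_t)\|^2<\infty$.

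The series $\sum\eta_t(G_t(x_t,\xi_t)-\nabla f(x_t))$ converges, being a martingale with summable conditional variances plus an absolutely convergent series. The last iterate lemma gives $\nabla f(x_t)\to0$. The accumulation points therefore form a compact subset of $U$. The same argument with $\rho_t=0$ covers SGD. $\square$

## F  Proof of Theorem 2

We construct a statistic that detects the drift of SAM and ignores $\ell^2$ changes of the trajectory.

**Step 1: the statistic.** Choose $n_k$ with $s_k:=\sum_{t\le n_k}\bar\rho_t^2\ge4^k$. Put $u^k_t=\bar\rho_t\mathbf 1_{t\le n_k}/s_k$ and $w^k=\Lambda^*u^k$. The weights $w^k$ are nonnegative and finitely supported. By Lemma 2(a),

$$\|u^k\|_{\ell^2}\le2^{-k},\qquad\|w^k\|_{\ell^2}\le C2^{-k},\qquad\sum_tw^k_t\rho_t=1. \tag{8}$$

For a sequence $\mathbf x=(x_t)$, define

$$r_t(\mathbf x)=\frac{x_t-x_{t+1}}{\eta_t}-\nabla f(x_t),\qquad Z_k(\mathbf x)=\sum_tw_t^kr_t(\mathbf x)=\sum_tu^k_t(\Lambda r(\mathbf x))_t.$$

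Let $A$ be the set of bounded sequences with $Z_k\not\to0$.

**Step 2: invariance.** Suppose that $d_t=y_t-x_t$ is in $\ell^2$, and put $\Delta=\Lambda r(\mathbf y)-\Lambda r(\mathbf x)$. For large $t$ we have $\gamma_t=c\eta_t$, and so

$$\Delta_{t+1}+cd_{t+1}=(1-\gamma_t)(\Delta_t+cd_t)+\gamma_t\big(cd_t-\nabla f(y_t)+\nabla f(x_t)\big).$$

Lemma 2(a) gives $\Delta\in\ell^2$. Thus $\|Z_k(\mathbf y)-Z_k(\mathbf x)\|\le2^{-k}\|\Delta\|_{\ell^2}\to0$, and $A$ is an asymptotic event.

**Step 3: its limit.** For either algorithm, write $r_t=\mathbb E_tr_t+N_t$. Then $\mathbb E_t\|N_t\|^2\le C(1+\|x_t\|^2)$. For each integer $j$, orthogonality and (8) give

$$\mathbb E\Big\|\sum_tw_t^kN_t\mathbf 1_{\|x_t\|\le j}\Big\|^2\le C_j4^{-k}.$$

Summing over $k$ shows that $\sum_tw^k_tN_t\to0$ almost surely on bounded trajectories. For SGD, $\mathbb E_tr_t=0$, so $P^{\rm SGD}(A)=0$.

For SAM, let $v_t=g(x_t,\xi_t)/\|g(x_t,\xi_t)\|$. Then

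$$\mathbb E_tr_t=\rho_tb_t,\qquad b_t=\mathbb E_t\int_0^1\nabla^2f(x_t+s\rho_tv_t;\xi_t)\,v_t\,ds.$$

If $x_t\to x_\infty$ and $g(x_\infty,\xi)\ne0$ for almost every $\xi$, dominated convergence gives

$$b_t\to\int\nabla^2f(x_\infty;\xi)\frac{g(x_\infty,\xi)}{\|g(x_\infty,\xi)\|}\,\mu(d\xi)=\nabla R(x_\infty). \tag{9}$$

By (8), the weights $w^k_t\rho_t$ sum to one and tend to zero for each fixed $t$. Hence $Z_k\to\nabla R(x_\infty)$, which is nonzero when $x_\infty\in W$. $\square$

## G  Proof of Theorem 3

For part (i), we show that the map from a late iterate to the final limit is $C^1$-close to a projection. The argument includes SGD as the case $\rho_t=0$. Since $\Gamma$ is covered by countably many patches, it suffices to work near one point $p\in\Gamma$.

**Step 1: coordinates.** Let $\Pi$ be the orthogonal projection onto the tangent space at $p$. Define

$$w=(u,v),\qquad u=\Pi(\Phi(x)-p),\qquad v=(I-\Pi)(x-\Phi(x)).$$

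Since $Dw(p)=I$, this is a chart, and locally $\Gamma=\{v=0\}$. The vector field $\nabla f$ becomes $(0,F(w))$, where $F(u,0)=0$ and $F(w)=Hv+O(\|w\|^2)$ with $H\succ0$.

No sample gradient vanishes near $p$, so $G_t-g=O(\rho_t)$ in $C^2$ there. For SGD this difference is zero without any such hypothesis. Put $\epsilon_t=\eta_t^2+\eta_t\rho_t$, which is summable. For large $t$, Taylor's formula gives

$$w_{t+1}=w_t-\eta_t(0,F(w_t))+\eta_tN(w_t,\xi_t)+\epsilon_tJ_t(w_t,\xi_t). \tag{10}$$

Here $\mathbb EN(w,\xi)=0$, and $N,J_t$ are uniformly bounded in $C^2$.

Let $B_r$ be the closed ball of radius $r$ about $0$. Multiply $N$, $J_t$ and $F-Hv$ by $\chi(w/r)$, where $\chi$ is a smooth cutoff equal to one on $B_1$ and supported in $B_2$. For small $r$, this extends (10) to all of $\mathbb R^d$ and leaves it unchanged on $B_r$.

The extension keeps $F(u,0)=0$ and has bounded $DF$ and $D^2F$. Moreover, the symmetric part of $\partial_vF$ is at least $2mI$ everywhere, for some $m>0$. Let $w_t(z)$ be the solution of the extended recursion with $w_T=z\in B_r$. All constants below are uniform in $z$ and in large $T$.

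**Step 2: moments of derivatives.** Let $Y_t=(Y_t^u,Y_t^v)$ be a partial derivative of $w_t(z)$ of order $j\in\{0,1,2\}$. Put $Q_t=1$ for $j\le1$ and $Q_t=1+\|Dw_t\|^2$ for $j=2$. Differentiating (10) gives

$$Y^u_{t+1}=Y^u_t+\zeta^u_t,\qquad Y^v_{t+1}=(I-\eta_tH_t)Y^v_t+\eta_tq_t+\zeta_t^v.$$

The terms $H_t,q_t$ are determined by the past, and

$$\|I-\eta_tH_t\|\le1-m\eta_t,\qquad\|q_t\|\le C(\|Y_t^u\|+Q_t),$$

$$\|\zeta_t\|\le C\eta_t(\|Y_t\|+Q_t),\qquad\|\mathbb E_t\zeta_t\|\le C\epsilon_t(\|Y_t\|+Q_t).$$

For $j\ge1$, $H_t=\partial_vF(w_t)$. For $j=0$, $H_t=\int_0^1\partial_vF(u_t,sv_t)\,ds$ and $q_t=0$.

Fix $n\ge2$, and let $a_t=\mathbb E\|Y_t^u\|^n$ and $a'_t=\mathbb E\|Y_t^v\|^n$. We use convexity and the inequality

$$\|x+y\|^n\le\|x\|^n+n\|x\|^{n-2}\langle x,y\rangle+C(\|x\|^{n-2}\|y\|^2+\|y\|^n).$$

Whenever $\sup_t\mathbb EQ_t^n<\infty$, they give

$$a_{t+1}\le a_t+C\epsilon_t(1+a_t+a_t'),$$

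$$a'_{t+1}\le(1-m\eta_t)a'_t+C_1\eta_t(1+a_t)+C\epsilon_t(1+a_t+a'_t).$$

Thus $\max\{1+a_t,\,ma_t'/C_1\}$ grows by a factor of at most $1+C\epsilon_t$ per step, and stays bounded. This bounds all moments for $j\le1$. Those bounds control $Q_t$ for $j=2$, so all moments are bounded in that case too.

**Step 3: the limit map.** By Step 2 and Burkholder's inequality, for $t\ge s\ge T$,

$$\big(\mathbb E\|Y_t^u-Y^u_s\|^n\big)^{1/n}\le C\theta_s,\qquad\theta_s=\Big(\sum_{i\ge s}\eta_i^2\Big)^{1/2}+\sum_{i\ge s}\epsilon_i\to0.$$

Take $n>d$ and integrate over $z$. The Sobolev embedding $W^{2,n}\subset C^1$ gives $\mathbb E\|u_t-u_s\|_{C^1(B_r)}^n\le C\theta_s^n$. So $u_t$ converges in probability in $C^1(B_r)$ to a map $u_\infty$. Since $u_T$ is the projection $\pi(u,v)=u$, the event

$$\mathcal G_T=\Big\{\sup_{B_r}\|u_\infty-\pi\|<r/4,\ \ \sup_{B_r}\|Du_\infty-\pi\|\le1/2\Big\}$$

has probability tending to one as $T\to\infty$.

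Now take $j=0$ and fix $z$. The tails $E_t=\sum_{s\ge t}\zeta_s$ exist and tend to zero almost surely. Doob's inequality gives $\mathbb E\sup_{t\ge T}\|E_t\|\le C\theta_T$. Also,

$$\|v_{t+1}+E^v_{t+1}\|\le(1-m\eta_t)\|v_t+E_t^v\|+C\eta_t\|E_t\|.$$

Therefore $v_t\to0$ and $\sup_t\|v_t\|\le\|v_T\|+C\sup_t\|E_t\|$. In particular, $w_t(z)\to(u_\infty(z),0)$ almost surely.

Let $D=\{\|u\|<r/2,\ \|v\|<r/2\}$. These bounds, with $u_t=u_T+E^u_T-E^u_t$, show that a run from $z\in D$ leaves $B_r$ with probability at most $C\theta_T$.

**Step 4: null sets.** Let $S\subset\{\|u\|<r/4\}$ be Borel, viewed as a subset of $\Gamma$. Work on $\mathcal G_T$ and fix $\|v\|<r/2$. The map $u\mapsto u_\infty(u,v)$ on $\{\|u\|<r/2\}$ is bi-Lipschitz, with constants $1/2$ and $3/2$. Its image contains each $s\in S$, by the contraction principle applied to $u\mapsto s+u-u_\infty(u,v)$. Fubini's theorem gives

$$C^{-1}\operatorname{Leb}(S)\le\operatorname{Leb}\big(D\cap u_\infty^{-1}(S)\big)\le C\operatorname{Leb}(S). \tag{11}$$

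By Lemma 3, the law of $x_T$ is equivalent to Lebesgue measure. Also, $x_T$ is independent of $(\xi_t)_{t\ge T}$.

If $S$ is null, (11) shows that the original algorithm satisfies

$$\mathbb P(w_t\in D\ \forall t\ge T,\ \lim x_t\in S)\le\mathbb P(\mathcal G_T^c).$$

The left side increases to $\mathbb P(\lim x_t\in S)$ as $T\to\infty$, so this probability is zero.

If $S$ has positive measure, Step 3 and (11) give

$$\int_D\mathbb P(\lim x_t\in S\mid w_T=z)\,dz\ge C^{-1}\operatorname{Leb}(S)\,\mathbb P(\mathcal G_T)-C\theta_T.$$

This is positive for large $T$. Hence $\mathbb P(\lim x_t\in S)>0$, which proves (i).

**Proof of (ii).** Use $b_t$ and $N_t$ from Appendix F. If $x_t\to x_\infty\in\Gamma$, then for large $t$,

$$\Phi(x_{t+1})-\Phi(x_t)=-\eta_t\rho_tD\Phi(x_t)b_t-\eta_tD\Phi(x_t)N_t+O(\eta_t^2).$$

For each compact $K$ in the domain of $\Phi$, the martingale $\sum\eta_tD\Phi(x_t)N_t\mathbf 1_{x_t\in K}$ is bounded in $L^2$ and converges. Using countably many $K$, we find that $\sum\eta_t\rho_tD\Phi(x_t)b_t$ converges almost surely on this event.

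Since $\sum\eta_t\rho_t=\infty$, (9) forces $D\Phi(x_\infty)\nabla R(x_\infty)=0$. So $x_\infty$ is critical for $R|_\Gamma$. Mutual singularity follows from (i) for SGD. $\square$

## H  Proof of Proposition 1

Here $f\equiv0$, $L=1$ and $\Sigma(x)=(1+x^2)/2$. So (A.1)–(A.4) hold and $U=\mathbb R$. Theorem 3(i) with $\Gamma=\mathbb R$ gives the claim for SGD. Theorem 1 then gives the claim for $\beta>1/2$.

Let $0<\beta<q<1/2$. The four possible SAM directions are $\pm x_t+\rho_t\operatorname{sign}x_t$ and $\pm1$. Hence

$$x_{t+1}=x_t-\tfrac12\eta_t\rho_t\operatorname{sign}x_t-\eta_tN_t,\qquad\mathbb E_tN_t=0,\qquad\mathbb E_tN_t^2\le1+x_t^2.$$

We also have $\mathbb E_tx_{t+1}^2\le x_t^2+\eta_t^2(1+x_t^2)$.

Start at time $T$ from any point with $|x_T|\le\eta_T$. The second moments stay bounded, uniformly in $T$. Since $\sum\eta_t\rho_t<\infty$, the run converges almost surely.

Because $2(1-q)>1$, Doob's inequality applies to $\sum_{t\ge T}\eta_t^{1-q}N_t$. For large $T$, with probability at least $1/2$, all its partial sums lie in $[-1/2,1/2]$. On this event, summation by parts gives

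$$\Big|\sum_{t\ge s}\eta_tN_t\Big|\le\eta_s^q\qquad\text{for all }s\ge T.$$

Suppose that on this event the limit is positive. Let $s\ge T$ be minimal such that $x_t>0$ for all $t\ge s$. Either $s=T$ or $x_{s-1}\le0$, and in both cases $x_s\le2\eta_s$. Then

$$\lim_tx_t\le2\eta_s+\eta_s^q-\frac12\sum_{t\ge s}\eta_t^{1+\beta}\le2\eta_s+\eta_s^q-\frac{\eta_s^\beta}{2\beta}.$$

For large $T$ the right side is negative, a contradiction. A negative limit is excluded symmetrically, so the limit is $0$ on this event. Finally, $\mathbb P(|x_T|\le\eta_T)>0$ by Lemma 3(a). $\square$
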